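# On Identifying a Massive Number of Unknown Sparse Distributions: The Worst-Case Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $A$ unknown distributions on an unlimited alphabet generates two i.i.d. sequences of length $n$, one in each of two databases, and the databases must be matched without error. The distributions are at pairwise Bhattacharyya distance at least $\Delta$. Each gives probability $1-o(1)$ to its own unknown set of $o(n)$ letters. In the worst case over such families, $A=e^{nR}$ distributions are shown to be identifiable for $R$ below

$$C(\Delta)=2\log\frac{2}{1+e^{-\Delta}},$$

while above this rate the probability of error tends to one. The corresponding rate for known distributions is $\Delta$, so the loss is exactly $2\log\cosh(\Delta/2)$. Allowing supports of size proportional to $n$ strictly lowers the rate. The main tool is an inequality for two interlaced cycles of distributions.

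## I. Introduction

In the identification problem, $A$ distinct distributions generate one sequence each, and the observer has to recover which sequence came from which. Shahi, Tuninetti and Devroye [1] let $A$ grow with the blocklength and gave the criterion $\sum_{i<j}e^{-2nB(P_i,P_j)}\to0$, where $B$ is the Bhattacharyya distance. Their main interest was exponential growth, and one of their motivations was de-anonymization. Their decoder, however, knows every distribution. In de-anonymization one typically has only a second record of each user, as noisy as the first.

Matching with unknown distributions was formulated by Unnikrishnan [2], extending Gutman's classification problem [3], and was applied to user histograms in [4]. The error exponents in [2], [5], [6] concern a fixed number of users. For random user profiles on a fixed alphabet, the number of identifiable users is polynomial in $n$ [7]. In Gaussian models, the separation needed for exact matching is known up to constant factors [8]. The closest sharp result is that of Chen et al. [9]. They attain the optimal error exponent for low-rank Gaussian signals, under conditions that make each item's nearest neighbours dominate its errors. Exponentially many rows are matched without distributional knowledge in [10], but there all rows share one law, which can be estimated from the whole database.

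These results do not cover the exponential regime of [1] with unknown distributions. Exponentially many separated distributions need a growing alphabet. Each may have exponentially many nearest neighbours, and some users will have atypical histograms in both databases.

**Contributions.** We solve this problem, in the worst case, for sparse distributions, as arise when each user frequents a few of very many places or web pages.

1. We determine the largest identifiable rate for every separation $\Delta\in(0,\infty]$, with a strong converse. The assumption is that each distribution is concentrated on $o(n)$ letters.
2. For supports of size $o(\log A)$ and separation tending to zero, we show that knowing the distributions does not reduce the worst-case blocklength to first order.
3. We show that the order $o(n)$ cannot be relaxed: supports of linear size give a strictly smaller rate.
4. We prove an inequality for interlaced cycles of distributions. Together with a counting bound, it shows that the cycles which are easy to confuse are correspondingly few.

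Our decoder is an exhaustive search, and we make no claim of computational efficiency. The decomposition of errors into cycles follows [1]. Giving each hypothesis its own error budget is in the spirit of competitive minimax testing [11].

## II. Notation

The alphabet $\mathcal X$ is countably infinite and logarithms are natural. The type of a sequence $X^n$ is $\hat X$, relative entropy is $D(\cdot\|\cdot)$, and $a_+=\max(a,0)$. We write

$$H(P,Q)=1-\sum_x\sqrt{P(x)Q(x)}=\tfrac12\big\|\sqrt P-\sqrt Q\big\|^2,\qquad B(P,Q)=-\log\big(1-H(P,Q)\big).$$

Jensen's inequality gives, for every distribution $\mu$,

$$D(\mu\|P)+D(\mu\|Q)\ge 2B(P,Q).\tag{1}$$

Let $c(t)=-2\log(1-t/2)$. For a separation $\Delta$ we put $h=1-e^{-\Delta}$. Then $B\ge\Delta$ is equivalent to $H\ge h$, and $C(\Delta)=c(h)$.

The function $c$ is convex. The ratio

$$\kappa(h):=\frac{h\,c'(h)}{c(h)}=\frac{e^{c(h)/2}-1}{c(h)/2}$$

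is increasing, with

$$\kappa(4/5)<4/3,\qquad \kappa(1)<3/2.\tag{2}$$

A *cycle* $\gamma=(Q_1,\dots,Q_r)$, $r\ge2$, is a sequence of finitely supported distributions indexed modulo $r$. It has $r$ edges $(Q_l,Q_{l+1})$, also when $r=2$. We put $L(\gamma)=\sum_l H(Q_l,Q_{l+1})$. An $r$-cycle of a family is given by $r$ distinct indices in order.

## III. Problem formulation

Let $P_1,\dots,P_A$ be distributions on $\mathcal X$, and let $\Sigma$ be a uniform permutation of $[1:A]$. Given $\Sigma$, the sequences $X_i^n$ and $Y_{\Sigma_i}^n$ are i.i.d. according to $P_i$, and all $2A$ sequences are independent. A decoder sees only these sequences and outputs $\hat\Sigma$.

Let $\mathcal F(A,\Delta,s,\alpha)$ be the set of families such that

- $B(P_i,P_j)\ge\Delta$ for all $i\ne j$, and
- each $P_i$ gives probability at least $1-\alpha$ to some set of at most $s$ letters.

The sets may depend on $i$ and may overlap arbitrarily. The decoder may use the parameters of the class. The optimal probability of error is

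$$P_e^{(n)}=\inf_{\hat\Sigma}\ \sup_{\mathcal F(A,\Delta,s,\alpha)}\mathbb P[\hat\Sigma\ne\Sigma].$$

**Theorem 1.** *Fix $\Delta\in(0,\infty]$. Let $3\le s_n=o(n)$, $\alpha_n\to0$ and $\frac1n\log A_n\to R$. Then $P_e^{(n)}\to0$ if $R<C(\Delta)$, and $P_e^{(n)}\to1$ if $R>C(\Delta)$.*

The sparsity condition holds, for example, whenever the Shannon entropies are uniformly $o(\log n)$. To see this, take the letters of probability at least $n^{-1/2}$ and apply Markov's inequality to $-\log P_i$.

Theorem 1 rests on the following bounds, in which all parameters may vary.

**Theorem 2.** *Let $\alpha=0$.*

*(a) If $0<\epsilon\le1/4$ and $nh\ge8s/\epsilon$, then*

$$P_e^{(n)}\le 4\,(7/\epsilon)^{6s}\,A\,e^{-(1-4\epsilon)nC(\Delta)}.$$

*(b) For every integer $m\ge1$ with $2m+1\le s$,*

$$P_e^{(n)}\ge1-2\exp\Big\{-\tfrac12\,A\,e^{-nC(\Delta)}\,2^{\,m(1-e^{-nh/(2m)})}\Big\}.$$

Subsections A and B prove Theorem 2. Subsection C proves Theorem 1, and Subsection D compares it with the case of known distributions.

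### A. Upper bound on the probability of error

Two competing matchings differ along a closed chain of $2r$ sequences, which each of them explains by a cycle of $r$ distributions. A direct estimate gives an error exponent of $rC(\Delta)/2$ per cycle. As there are about $A^r$ cycles, this reaches only half the capacity. We therefore give each cycle a weight that controls both its error exponent and the number of cycles like it.

Fix a level $g\in(0,1]$. A member of a cycle is *free* if it has probability at least $g$ outside the union of the supports of its two neighbours. Otherwise it is *pinned*. An edge joining a free member and a pinned member is *open* if the pinned member has probability at least $g$ outside the support of the free one. Define

$$w_g(\gamma)=\#\{\text{free members}\}+\tfrac12\,\#\{\text{edges with both ends pinned}\}+\tfrac14\,\#\{\text{open edges}\}.$$

A free member followed by $\ell\ge1$ pinned ones contributes at least $1+(\ell-1)/2$. A cycle with no free member has weight $r/2$. Hence always

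$$w_g(\gamma)\ge r/2.\tag{3}$$

The following lemma is proved in the Appendix.

**Lemma 1.** *Let $V_1,\dots,V_{2r}$, $r\ge 2$, be finitely supported distributions indexed modulo $2r$, with $H(V_{t-1},V_{t+1})\ge g$ for all $t$. Let $\gamma$ and $\gamma'$ be the cycles formed by the odd and the even positions. Then*

$$2\sum_{t=1}^{2r}B(V_t,V_{t+1})\ \ge\ c(g)\big(w_g(\gamma)+w_g(\gamma')\big).$$

The next lemma shows that the same weight counts cycles.

**Lemma 2.** *Let $0<\epsilon<1$ and $g=(1-\epsilon)h$. For every family in $\mathcal F(A,\Delta,s,0)$ and every $r\ge2$,*

$$\sum_{r\text{-cycles }\gamma}A^{-w_g(\gamma)}\,e^{-2sL(\gamma)/h}\le(240/\epsilon)^{sr}.$$

*Proof.* We first show that, for any distribution $Q$ and any set $F$ of at most $2s$ letters,

$$\sum_{j:\,P_j(F^c)<g}e^{-2sH(Q,P_j)/h}\le K:=(15/\epsilon)^s.\tag{4}$$

Two of the vectors $\sqrt{P_j}$ in this sum are at squared distance at least $2h$. Because they are nonnegative, the coordinates outside $F$ contribute less than $2g$. Their restrictions to $F$ are therefore $\sqrt{2\epsilon h}$-separated. Comparing volumes in $\mathbb R^{2s}$, at most

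$$\big(1+2\sqrt{m/\epsilon}\big)^{2s}\le(9m/\epsilon)^s$$

of them satisfy $H(Q,P_j)<mh$. So the sum is at most $\sum_{m\ge1}(9m/\epsilon)^se^{-2s(m-1)}$. This is at most $K$, since $m\le e^{m-1}$.

Now fix which positions are free and which edges are open. There are at most $4^r$ such patterns, and each determines $w=w_g(\gamma)$. It suffices to show that the sum of $e^{-2sL(\gamma)/h}$ over one pattern is at most $2\cdot2^{sr}K^rA^w$.

We choose the members one at a time. An unrestricted choice contributes a factor $A$. Suppose instead that a member has an already chosen neighbour, and has probability less than $g$ outside an already chosen set of at most $2s$ letters. By (4) it contributes only $K$, using the factor of the edge to that neighbour. An edge is used only by its later endpoint, so it is never used twice.

In particular, consider an arc of $\ell$ pinned members between two chosen members. Choosing its even places first, it contributes at most $K^\ell A^{\lfloor\ell/2\rfloor}$.

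*Some member is free.* Choose all free members first, and consider a maximal pinned arc of length $\ell$. Its edges, including the two boundary edges, have weight at least $(\ell-1)/2$. This suffices if $\ell$ is odd. If $\ell$ is even and both boundary edges are open, their weight is $\ell/2$, which again suffices. If a boundary edge is not open, its pinned end contributes only $K$, and an arc of odd length $\ell-1$ remains.

*No member is free.* Here $w=r/2$. For even $r$, choose every second member first. For odd $r$ we separate high and low degrees, as in [12]. Let $F_l$ be the intersection of the supports of members $l$ and $l+1$. Call a set *popular* if more than $\sqrt A$ supports of the family contain it. There are at most $2^s\sqrt A$ popular sets.

- If some $F_l$ is not popular, choose $l$, member $l$, the set $F_l$, member $l+1$, and then the remaining arc. This gives at most $r\cdot A\cdot2^s\cdot\sqrt A\cdot K^rA^{(r-3)/2}$.
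- If all are popular, choose member 1, its subsets $F_r$ and $F_1$, and then $F_2,\dots,F_{r-1}$. There are at most $2^{sr}A^{r/2}$ choices. Members $2,\dots,r$ then contribute $K$ each, by (4) with $F=F_{l-1}\cup F_l$.

Each alternative gives at most $2^{sr}K^rA^{r/2}$. ∎

**The decoder.** Put $g=(1-\epsilon)h$, and give each cycle the budget

$$\Psi(\gamma)=(1-\epsilon)\,c(g)\,w_g(\gamma)+\tfrac\epsilon2L(\gamma).$$

An *explanation* of the data is a permutation $\pi$ together with finitely supported $Q_1,\dots,Q_A$ such that $H(Q_i,Q_j)\ge g$ for $i\ne j$, and such that every cycle $\gamma$ of this family satisfies

$$\sum_{i\in\gamma}\Big[D(\hat X_i\|Q_i)+D(\hat Y_{\pi_i}\|Q_i)\Big]<\Psi(\gamma).\tag{5}$$

The decoder outputs the permutation of an explanation if one exists, and an arbitrary permutation otherwise.

**All explanations have the same permutation.** Suppose that $(\pi,Q)$ and $(\pi',Q')$ are explanations with $\pi\ne\pi'$. Then there are distinct indices $i_1,\dots,i_r$, $r\ge2$, with $\pi_{i_l}=\pi'_{i_{l+1}}$ cyclically. Set

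$$(V_1,\dots,V_{2r})=(Q'_{i_1},Q_{i_1},\dots,Q'_{i_r},Q_{i_r}),\qquad T=2\sum_tB(V_t,V_{t+1}),$$

and let $\gamma,\gamma'$ be the two interlaced cycles. Each consecutive pair $V_t,V_{t+1}$ is fitted to the same observed sequence. Adding (5) for the two cycles and using (1) gives $T<\Psi(\gamma)+\Psi(\gamma')$.

On the other hand, $B\ge H$ and $H(V_{t-1},V_{t+1})\le2H(V_{t-1},V_t)+2H(V_t,V_{t+1})$. Therefore $T\ge\frac12(L(\gamma)+L(\gamma'))$. Averaging this with Lemma 1, with weights $\epsilon$ and $1-\epsilon$, gives

$$T\ge\Psi(\gamma)+\Psi(\gamma'),\tag{6}$$

a contradiction.

**The truth is an explanation with high probability.** An error can now occur only if $(\Sigma,P)$ violates (5) on some cycle. We use Agrawal's theorem [13]: the type of $n$ i.i.d. samples from a distribution $P$ on at most $s$ letters satisfies

$$\mathbb E\,e^{(1-\epsilon)nD(\hat X\|P)}\le\epsilon^{-(s-1)},\qquad 0<\epsilon\le1.$$

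By independence and Markov's inequality, a given $r$-cycle violates (5) with probability at most

$$\epsilon^{-2sr}e^{-(1-\epsilon)n\Psi(\gamma)}\le\epsilon^{-2sr}\,(\xi/A)^{w_g(\gamma)}\,e^{-2sL(\gamma)/h},\qquad \xi:=Ae^{-(1-4\epsilon)nc(h)}.$$

Here we used $nh\ge8s/\epsilon$ and $c(g)\ge(1-\frac32\epsilon)c(h)$. The latter follows from convexity and (2).

Let $q=(7/\epsilon)^{3s}\sqrt\xi$. The claimed bound is $4q^2$, so we may assume $q\le1/2$, and hence $\xi\le1$. By (3) and Lemma 2,

$$P_e^{(n)}\le\sum_{r\ge2}(240/\epsilon^3)^{sr}\xi^{r/2}\le\sum_{r\ge2}q^r\le2q^2.$$

This proves Theorem 2(a).

### B. Lower bound on the probability of error

We draw the family at random. Take a common letter $0$ and $m$ disjoint layers of $2A$ further letters. In each layer, deal the letters uniformly at random, two to each index. Let $P_i$ give probability $1-h$ to $0$ and $h/(2m)$ to each of its own $2m$ letters. Every such family lies in $\mathcal F(A,\Delta,s,0)$.

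Call $X_i^n$ *thin* if it uses at most one distinct letter from each layer. In that case, mark one of the two letters of $i$ in every layer: the one that was seen, or one chosen by a fair coin if neither was seen. Call $i$ *broken* if $X_i^n$ is thin and $Y^n_{\Sigma_i}$ contains no marked letter.

Put $\beta=1-h/2$. Each of the $2^m$ possible markings arises with probability $\beta^n\,\mathbb E'[2^{-N}]$. Here $\mathbb E'$ is conditional on $X_i^n$ avoiding the unmarked letters, and $N$ is the number of layers it misses. We have

$$\mathbb E'N=m\Big(1-\frac h{2m\beta}\Big)^n\le me^{-nh/(2m)}.$$

The sequence $Y^n_{\Sigma_i}$ avoids the marked letters with probability $\beta^n$. By Jensen's inequality, the indices are therefore broken independently with a common probability

$$\rho\ge\beta^{2n}\,2^{m(1-e^{-nh/(2m)})},\qquad\text{where }\beta^{2n}=e^{-nC(\Delta)}.$$

Let $I$ be the set of broken indices. Permute their $Y$-sequences among them, moving the unmarked letters along with each sequence. This changes $\Sigma$ and the family. It preserves the two observed databases, the marks, the set $I$, and the probability of the outcome.

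The outcomes thus fall into classes of $|I|!$ equally likely elements, with the same data and different values of $\Sigma$. Every decoder succeeds with probability at most

$$\mathbb E\frac1{|I|!}\le2\,\mathbb E\,2^{-|I|}=2(1-\rho/2)^A\le2e^{-A\rho/2}.$$

The worst-case error is at least this average error. This proves Theorem 2(b).

### C. Proof of Theorem 1

The converse is Theorem 2(b) with $m=1$. For achievability, it remains to deal with the tails.

Let $R<c(h)$, and choose $h_1<h$ with $R<c(h_1)$. Let $\tilde P_i$ be $P_i$ conditioned on its set $S_i$ of at most $s_n$ letters. For large $n$ and $i\neq j$,

$$H(\tilde P_i,\tilde P_j)\ge1-\frac{1-h}{1-\alpha_n}\ge h_1.$$

Fix a small $\zeta>0$, and put $d=\lfloor\zeta n\rfloor$ and $\theta=d/(n-d)$. Let $\eta$ be the binary entropy of $\theta$. Use the decoder of Subsection A with $h_1$ in place of $h$, and with two changes:

- An explanation also selects $n-d$ samples from each sequence, and types are computed from those samples.
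- The right side of (5), for an $r$-cycle, becomes $(1-\theta)\Psi(\gamma)-2r\eta$.

Two selections from one sequence share at least $n-2d$ positions. Their types therefore have the form $(1-\theta)\mu+\theta\nu$ with the same $\mu$. The standard upper bound on the entropy of a mixture gives

$$D\big((1-\theta)\mu+\theta\nu\,\big\|\,Q\big)\ge(1-\theta)D(\mu\|Q)-\eta.$$

So the divergences of two conflicting explanations sum to at least $(1-\theta)T-4r\eta$. By (6), the permutation is again unique.

The probability that some sequence has more than $d$ samples outside its set $S_i$ is at most $2A_n2^n\alpha_n^{\zeta n}\to0$. Otherwise, select the first $n-d$ samples inside $S_i$. Given their positions, these are i.i.d. according to $\tilde P_i$. The union bound of Subsection A now applies with $n-2d$ in place of $n$, and with an extra factor of at most $e^{2rn\eta}$ per $r$-cycle. It gives

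$$P_e^{(n)}\le o(1)+4(7/\epsilon)^{6s_n}e^{4n\eta}A_n\,e^{-(1-4\epsilon)(n-2d)c(h_1)}.$$

This tends to zero when $\epsilon$ and $\zeta$ are small enough. ∎

### D. Comparison with known distributions

If the $P_i$ are known, the sequences $X_i^n$ are irrelevant and we are in the setting of [1]. The Chernoff bound for cycles used there gives error at most $\sum_{r\ge2}(Ae^{-n\Delta})^r$. Conversely, take $P_i=(1-h)\delta_0+h\delta_i$. The all-zero sequences cannot be told apart, so the success probability is at most $2\exp(-\frac12Ae^{-n\Delta})$, as in Subsection B.

The worst-case rate for known distributions is thus $\Delta$. For finite $\Delta$, the loss from not knowing them is

$$\Delta-C(\Delta)=2\log\cosh(\Delta/2)\le\Delta^2/4.$$

Now let $A\to\infty$ and $\Delta\to0$, with $\alpha=0$ and $3\le s=o(\log A)$. By Theorem 2, the least blocklength for any fixed error probability in $(0,1)$ is $(1+o(1))\log A/\Delta$. This holds whether or not the distributions are known.

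Finally, fix $\Delta$ and allow $s\ge2\lambda n+1$ for a constant $\lambda>0$. By Theorem 2(b), the error tends to one at every rate above

$$C(\Delta)-\lambda\big(1-e^{-h/(2\lambda)}\big)\log2.$$

So the order $s_n=o(n)$ in Theorem 1 cannot be relaxed.

## IV. Conclusion

Exponentially many sparse, separated distributions can be matched across two databases without being known. The largest worst-case rate is $\Delta-2\log\cosh(\Delta/2)$. It is set by users whose two records share no distinguishing letter, and no pattern of overlapping supports lowers it further. We leave open the case of unequal blocklengths, a criterion for individual families, and whether an efficient decoder attains this rate.

## Appendix: Proof of Lemma 1

Put $U_t=\sqrt{V_t/g}$. These vectors are nonnegative, with

$$\|U_t\|^2=1/g,\qquad\|U_{t+1}-U_{t-1}\|^2\ge2.$$

Call $(t,t+1)$ a *side*, and $(t-1,t+1)$ the *chord at $t$*. The chords are the edges of $\gamma$ and $\gamma'$. A position is free or pinned as it is in its own cycle. Write

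$$z(t,t')=\sum_{x:\,U_{t'}(x)=0}U_t(x)^2.$$

A chord joining a pinned $t$ and a free $t'$ is open exactly when $z(t,t')\ge1$.

Define the *cost* of a side as $2B(V_t,V_{t+1})/c(g)$. This equals $\phi(\|U_t-U_{t+1}\|^2)$, where $\phi(\sigma)=c(g\sigma)/c(g)$. We must show that the total cost is at least $w_g(\gamma)+w_g(\gamma')$. We may assume that it is finite.

Let $\kappa=\kappa(g)$. The tangents to $\phi$ at $1$ and at $0$ give

$$\phi(\sigma)\ge1+\kappa(\sigma-1),\qquad\phi(\sigma)\ge\kappa\sigma/2.\tag{7}$$

Put $p=1/5$ if $g\le4/5$, and $p=1/6$ otherwise. By (2),

$$\kappa/6\le1/4,\qquad\kappa\,(1/6+p)\le1/2.\tag{8}$$

### Step 1: a run of free positions

Suppose that positions $1,\dots,k$ are free, with the sequence extended periodically. Call the right end of this run *closed* if $k\ge2$ and $z(k+1,k-1)<1$. Choose $\tau\in\{\frac12,\frac34\}$ for this end, and set

$$e_R=\tfrac12z(k+1,k)-\tau\,z(k+1,k+2)-\frac{1-\tau}3-p\,\mathbb 1_{\{\text{closed}\}}.$$

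Define $e_L$ by reflection, with its own choice of $\tau$. We claim that

$$\sum_{t=0}^k\|U_t-U_{t+1}\|^2\ge k+1+e_L+e_R.\tag{9}$$

Move the $z$-terms to the left. The left side is then a sum over letters of

$$G=\sum_{t=0}^k(U_t-U_{t+1})^2+U_{k+1}^2\Big(\tau\mathbb 1_{\{U_{k+2}=0\}}-\tfrac12\mathbb 1_{\{U_k=0\}}\Big)+(\text{reflected term}),$$

where the letter is suppressed from the notation. We need

$$\sum_xG\ge k+1-\sum_{\text{ends}}\Big(\frac{1-\tau}3+p\,\mathbb 1_{\{\text{closed}\}}\Big).\tag{10}$$

**Splitting letters.** Regard $U_{-1},\dots,U_{k+2}$ as a path. Replace each letter by one letter for each maximal interval of positions on which it is positive. This preserves $\sum_xG$ and the norms. It also preserves the lower bounds given by separation, by freeness, and by an end not being closed. We keep the original designation of closed ends.

We may also split a letter into two copies scaled by $\sqrt\lambda$ and $\sqrt{1-\lambda}$, which changes none of these quantities. We can therefore choose, for each $t\in[1:k]$, a set $R_t$ of letters that are positive at $t$, vanish outside $\{t-1,t,t+1\}$, and satisfy

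$$\sum_{x\in R_t}U_t^2=1.$$

Letters in no $R_t$ are called *ordinary*.

**Letters in two sets.** Such a letter lies in $R_t\cap R_{t+1}$ for some $t$ and vanishes at all other positions. So $G\ge U_t^2+U_{t+1}^2$.

**Letters in $R_t$ only.** With $(a,b,a')=(U_{t-1},U_t,U_{t+1})$,

$$G=\tau_-a^2+(a-b)^2+(b-a')^2+\tau_+a'^2.$$

Here $\tau_-$ is the left end's $\tau$ if $t=1$, and $\tau_+$ is the right end's $\tau$ if $t=k$. Otherwise they equal $1$. Put

$$\mu_t=\frac{\tau_-}{1+\tau_-}+\frac{\tau_+}{1+\tau_+},\qquad\mu_t'=\frac4{2+1/\tau_-+1/\tau_+}.$$

For $\tau_\pm\in\{\frac12,\frac34,1\}$, direct evaluation gives $\mu_t-\frac1{30}\le\mu_t'\le\mu_t\le1$. Moreover,

$$G\ge\mu_tb^2+\tfrac12(a-a')^2\,\mathbb 1_{\{aa'=0\}},\tag{11}$$

$$G\ge\mu_t'b^2+\tfrac12(a-a')^2.\tag{12}$$

For (11), minimize over $a$ and $a'$. If $a=0$, use instead $G\ge b^2+\tau_+a'^2$, and argue symmetrically if $a'=0$. For (12), write

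$$(a-b)^2+(b-a')^2=\tfrac12(a-a')^2+\tfrac12(2b-a-a')^2$$

and apply the Cauchy–Schwarz inequality.

**Ordinary letters.** At the right end put

$$J=(U_{k+1}-U_k)^2-\tfrac12U_{k+1}^2\mathbb 1_{\{U_k=0\}}\ge0,\qquad v=U_k-U_{k-1},\qquad y=U_{k+1}-U_{k-1}.$$

Then

$$\text{(i) }J+v_+^2\ge\tfrac12y_+^2,\qquad\text{(ii) }J+v^2\ge\tfrac12y^2,\qquad\text{(iii) }J+\tfrac12v^2\ge\tfrac13y^2.$$

If $U_k>0$, these follow from Cauchy–Schwarz. If $U_k=0$, then $J=\frac12U_{k+1}^2$, which gives (i) and also the stronger bound

$$\text{(iv) }J+\tfrac12v^2\ge\tfrac12y^2.$$

The reflected inequalities hold at the left end.

**The case $k=1$.** An ordinary letter has $G\ge\frac12(U_2-U_0)^2$, whether or not $U_1=0$. Together with (12), this gives $\sum_xG\ge\mu_1'+1$. Now $\mu_1'$ equals $\frac23$, $\frac34$ or $\frac67$ according as zero, one or two ends have $\tau=\frac34$. This proves (10).

**The case $k\ge2$.** Use (12) for $R_k$ or $R_1$ when the corresponding end is closed, and (11) otherwise. All coefficients of $b^2$ are at most 1, so letters in two sets supply their share of these terms as well. Since $\frac12-\frac\tau{1+\tau}\le\frac{1-\tau}3$, the $b^2$-terms sum to at least

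$$k-\sum_{\text{ends}}\Big(\frac{1-\tau}3+\frac1{30}\mathbb 1_{\{\text{closed}\}}\Big).$$

It remains to collect a further $\frac12$ per end, with an allowed loss of $p-\frac1{30}$ per closed end. We describe the right end.

A letter that is positive at $k+1$ is either ordinary or in $R_k$ only. If the end is not closed, the letters with $U_{k-1}=0$ satisfy $\sum y^2\ge1$, and those in $R_k$ supply $\frac12y^2$ by (11). If the end is closed, every letter in $R_k$ only supplies $\frac12y^2$ by (12).

*No end is closed, or $g>4/5$.* Apply (i) to the ordinary letters at both ends. This is allowed even for $k=2$, where the two ends use the positive and the negative part of $U_2-U_1$ respectively. An end that is not closed collects $\frac12$. At a closed end,

$$\sum_xy_+^2\ge2-\|U_{k-1}\|^2=2-1/g>\tfrac34.$$

The loss is less than $\frac18$, and $\frac18<\frac16-\frac1{30}$.

*Some end is closed and $g\le4/5$.* The allowed loss is now $\frac16$. The letters of $R_{k-1}$ contribute exactly 1 to $\sum_xy^2\ge2$, so

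$$\sum_{x\notin R_{k-1}}y^2\ge1.\tag{13}$$

- Let $k\ge3$. The two ends use disjoint sides, so apply (ii) at both. The only letters in (13) not yet accounted for lie in $R_{k-2}$ only, and for them $y^2=a'^2$. At a closed end, extract $\frac12a'^2$ from these letters before applying (11) or (12). This lowers $\tau_+$ at position $k-2$ from $1$ to $\frac12$, and so lowers $\mu_{k-2}$ by $\frac16$.
- Let $k=2$ with both ends closed. Apply (iii) at both ends. By (13), this collects $\frac13+\frac13=1-\frac26$.
- Let $k=2$ with only one end closed, say the right. For ordinary letters with $U_2>0$, apply (ii) on the right. For those with $U_2=0$, apply (iv) on the right and (iii) on the left. This collects $\frac12+\frac13=1-\frac16$.

This proves (10), and hence (9).

If every position of the cycle is free, let $k\to\infty$ in (9). The average of $\|U_t-U_{t+1}\|^2$ is then at least 1, and the lemma follows from (7). From now on, assume that some position is pinned.

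### Step 2: dividing cost and weight

The *owners* are the maximal runs of free positions and the individual pinned positions.

- A run receives the cost of every side that touches it. The cost of a side between two pinned positions is shared equally between them.
- Each owner is charged for its free positions and for the weights of the chords at its positions.

Call cost minus charge the *surplus*. We must show that the total surplus is nonnegative.

**A run of length $k$.** Its charge is $k+\frac12-\frac14\#\{\text{closed ends}\}$. By (7) and (9), its surplus is at least

$$\sum_{\text{ends}}\Big(\tfrac14+\tfrac14\mathbb 1_{\{\text{closed}\}}+\kappa\,e\Big),\qquad e\in\{e_L,e_R\}.\tag{14}$$

**A pinned $t$ with $t\pm1$ both free.** It has no cost and no charge.

**A pinned $t$ with $t\pm1$ both pinned.** Its charge is $\frac12$. Let $u_t=\sqrt{V_t}$ and $\bar u=(u_{t-1}+u_{t+1})/2$, so that $\|\bar u\|^2\le1-g/2$. The AM–GM inequality, followed by Cauchy–Schwarz on the support of $u_t$, gives

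$$\langle u_t,u_{t-1}\rangle\langle u_t,u_{t+1}\rangle\le\langle u_t,\bar u\rangle^2\le1-\frac g2-\frac g4\big[z(t-1,t)+z(t+1,t)\big].$$

The two sides therefore cost at least $\phi\big(1+\frac12[z(t-1,t)+z(t+1,t)]\big)$ together. By (7), the surplus is at least

$$\frac\kappa4\big[z(t-1,t)+z(t+1,t)\big].\tag{15}$$

**A pinned $t$ with $t-1$ free and $t+1$ pinned** (or the reflection). It receives half the cost of the side $(t,t+1)$.

If the chord at $t$ is not open, there is no charge. By the second bound in (7), the surplus is at least

$$\frac\kappa4\big[z(t,t+1)+z(t+1,t)\big].\tag{16}$$

If the chord is open, the charge is $\frac14$ and $z(t+1,t-1)\ge1$. For each letter,

$$\tfrac12(U_t-U_{t+1})^2+\tfrac12U_t^2\mathbb 1_{\{U_{t-1}=0\}}\ge\tfrac14U_{t+1}^2\mathbb 1_{\{U_{t-1}=0\}}+\tfrac12U_t^2\mathbb 1_{\{U_{t+1}=0\}}+\tfrac14U_{t+1}^2\mathbb 1_{\{U_t=0\}}.$$

This is immediate if $U_tU_{t+1}=0$, and otherwise follows from $(a-b)^2+a^2\ge b^2/2$. Sum over letters and use the first bound in (7). The surplus is at least

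$$\frac14+\kappa\Big[-\frac14-\frac12z(t,t-1)+\frac12z(t,t+1)+\frac14z(t+1,t)\Big].\tag{17}$$

In all of (15)–(17), an owner $t'$ supplies $\frac\kappa4z(t,t')$ for each pinned position $t$ adjacent to it.

### Step 3: adding the surpluses

Consider the right end of a run, followed by the pinned position $t$. Left ends are symmetric. The $z$-terms of this end in (14) are

$$\kappa\big[\tfrac12z(t,t-1)-\tau\,z(t,t+1)\big].$$

- If $t+1$ is free, choose $\tau=\frac12$. These terms cancel against those of the left end of the next run.
- If $t+1$ is pinned and the chord at $t$ is not open, choose $\tau=\frac12$. The negative term is cancelled by $\frac\kappa4z(t,t+1)$ from (16) and $\frac\kappa4z(t,t+1)$ from the owner $t+1$.
- If $t+1$ is pinned and the chord at $t$ is open, choose $\tau=\frac34$. The negative term is cancelled by $\frac\kappa2z(t,t+1)$ from (17) and $\frac\kappa4z(t,t+1)$ from the owner $t+1$. The positive term cancels the negative $z$-term of (17).

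No term is used twice, because the ends adjacent to $t$ use only terms $z(t,\cdot)$. All remaining $z$-terms are nonnegative.

In the first two cases the constant left at this end is $\frac14-\frac\kappa6$. In the third, including the constant of (17), it is $2(\frac14-\frac\kappa6)$. A closed end adds $\frac14-\kappa p$. By (8), the result is nonnegative in every case. The total surplus is therefore nonnegative, which proves Lemma 1. ∎
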